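# Robust Regression on Streaming Gaussian Features: One Pass with Nearly Linear Memory Tolerates a $(\log p)^{-1/2+o(1)}$ Fraction of Corrupted Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features arrive one at a time and cannot be stored, a learner must identify corrupted samples without ever seeing a sample in full. We determine what this costs, up to iterated logarithms, in linear regression with $p$ independent standard Gaussian features and Gaussian noise. An adversary who does not see the learner's random bits replaces an $\epsilon$ fraction of the samples, including their features. We give a one-pass algorithm that uses $n=O(p/\epsilon^2)$ samples, stores $\operatorname{polylog}(np)$ bits per sample, and fixes each coefficient when its feature arrives. For $\epsilon\le 1/10$, its error relative to the standard deviation of the response is $O(\epsilon\sqrt{\log(1/\epsilon)\log p})$. Conversely, for every sample size, every one-pass algorithm with $p\operatorname{polylog}p$ bits has relative error $\Omega(\min\{1,\epsilon\sqrt{\log p}/\log\log p\})$ on some dense coefficient vector. The corruption ratio that can be tolerated with this memory is therefore $(\log p)^{-1/2+o(1)}$, whereas batch methods tolerate a constant ratio.

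## I. Introduction

In data produced by users, new features keep appearing and some of the users are malicious. Zhang et al. [1] proposed to treat these two difficulties together. The first challenge on their list is to estimate the corrupted set from partial features. Their algorithm RoOFS assumes that only responses are corrupted, and its guarantee concerns a trimmed loss rather than the coefficients. A fake account, however, controls its features as well as its response.

When whole samples are corrupted, existing methods face two obstacles.

1) *Treating features separately accumulates error.* Trimmed inner products [2] need little memory, but their relative error bound grows like $\epsilon\sqrt k$ for $k$ relevant features. For a dense model this is $\epsilon\sqrt p$.

2) *Treating features jointly requires the past.* Batch filters have error independent of the dimension [3], and the online filter of Kane et al. [4] loses a factor $\log p$. Both keep all the features they have seen, which amounts to $\Omega(p^2)$ numbers.

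We show that a small summary of the past is almost as good as the past itself, and we identify the loss that remains. All results on regression concern independent standard Gaussian features, Gaussian noise, and corruption of whole samples at a ratio $\epsilon\le1/10$. Errors are relative to the standard deviation of the response. The contributions are as follows.

- *A one-pass algorithm with polylogarithmic memory per sample.* If $n\ge Cp/\epsilon^2$ and the corrupted data are fixed independently of the algorithm's random bits, the error is $O(\epsilon\sqrt{\log(1/\epsilon)\log p})$. The running time is nearly linear and no coefficient is ever revised (Theorem 8).
- *A nearly matching lower bound for all one-pass algorithms.* For dense models and $p\operatorname{polylog}p$ bits, error $\Omega(\min\{1,\epsilon\sqrt{\log p}/\log\log p\})$ is unavoidable. This holds with unlimited samples and computation, even if the output is postponed to the end (Theorem 11 and Corollary 12).
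- *A memory requirement for sparse models.* With $o(p/k^3)$ bits, the error on $k$-sparse models is $\Omega(\min\{1,\epsilon\sqrt{k/\log k}\})$. In that range, treating features separately is nearly optimal (Theorem 13).

Section II discusses earlier work and Section III states the problem. Section IV describes the algorithm, which is analyzed in Section V. Section VI proves the lower bounds and Section VII concludes.

## II. Related Work

### A. Robust Regression Model

Corruption confined to the responses can be handled by hard thresholding [5] or $L_1$ regression [6]; see [7] for optimal rates. For corrupted Gaussian features, Diakonikolas, Kong and Stewart [3] obtain batch error $O(\sigma\epsilon\log(1/\epsilon))$, where $\sigma$ is the noise level, using the filtering method of [8].

We borrow two ideas from fast filters: scoring samples against a matrix potential [9], and evaluating a Frobenius-norm potential with random probes [10]. The algorithms of [10] use little memory, but there the *samples* arrive in a stream, so each is seen in full.

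The closest work is online robust mean estimation [4], where coordinates arrive in rounds and estimates are irrevocable. Its efficient algorithm has error $O(\delta\log p)$ over $p$ rounds on $(\epsilon,\delta)$-stable samples. It applies to more general distributions than ours, but it refilters all revealed coordinates in every round.

### B. Online Feature Selection

Grafting [11] and online substitution [12] select streaming features from clean data. RoOFS [1] adds residual thresholding to substitution. None of these methods has a guarantee for corrupted features.

Our tools are related to one-pass spectral estimation. Kong and Valiant [13] use powers of the triangular part of a Gram matrix to estimate spectral moments. Ordered matrix products in adversarial streams appear in analyses of Oja's algorithm [14], [15]. Price and Xun [14] also hide a common vector among several players to obtain a lower bound for mergeable summaries. Our lower bound instead hides correlated vectors in dense directions, and it applies to every one-pass algorithm.

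## III. Problem Formulation

The clean samples are independent and satisfy
$$x_i^\circ\sim\mathcal N(0,I_p),\qquad y_i^\circ=\langle x_i^\circ,\beta^*\rangle+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2), \tag{1}$$
where $\xi_i$ is independent of $x_i^\circ$. Both $\beta^*$ and $\sigma\ge0$ are unknown, and we write $\rho^2=\|\beta^*\|^2+\sigma^2>0$. The learner knows $n$, $p\ge2$ and $\epsilon\in(0,1/10]$.

An adversary sees $\beta^*$ and all clean data. It chooses a set $B$ of at most $\epsilon n$ samples and replaces them arbitrarily, producing the observed samples $(x_i,y_i)$. It acts before the stream starts and does not see the learner's random bits.

At time $t=1,\dots,p$ the learner receives the feature $(x_{1t},\dots,x_{nt})$. A *one-pass algorithm with $M$ bits* carries at most $M$ bits from one time to the next. It may read the responses and its random bits at any time, and its computation is unrestricted. Each estimate $\hat\beta_t$ is either written at time $t$ to a write-only output or computed from the final state.

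**Table I: Notation**

| Notation | Meaning |
|---|---|
| $x_{\le t}$ | the vector $x$ with coordinates after $t$ set to zero |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm; Frobenius norm |
| $\ell$ | $\lceil\log_2p\rceil+1$ |
| $w_{it}$ | weight of sample $i$ at time $t$ |
| $c,C$ | positive absolute constants that may change between uses |

## IV. The Proposed Methodology

A batch filter finds a direction of large variance by repeatedly multiplying by the Gram matrix of the features. Each multiplication needs another pass. The lower triangular half of the Gram matrix, however, can be applied many times within a single pass. Our algorithm, the *Ordered Product Filter* (OPF), uses only this half.

For $x\in\mathbb R^p$ and $0\le t\le p$, let $T_t(x)$ be the $p\times p$ matrix whose $(u,s)$ entry is $x_ux_s$ if $s<u\le t$, is $x_u^2/2$ if $s=u\le t$, and is zero otherwise. Then
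$$T_t(x)+T_t(x)^T=x_{\le t}x_{\le t}^T .$$

**Definition 1 (Schedule).** A schedule is an array $w$ with $1\ge w_{i1}\ge\dots\ge w_{ip}\ge0$ for every $i$. We write $w_{it}=\Pr(\tau_i\ge t)$ for an auxiliary random lifetime $\tau_i\in\{0,\dots,p\}$, and define
$$K(w)=\frac1n\sum_{i=1}^n\mathbb E_\tau T_{\tau_i}(x_i)-\frac12I .$$

The matrix $K(w)$ is lower triangular and is an affine function of $w$.

OPF consists of epochs, each containing $R$ stages. It has an input parameter $\gamma\ge\epsilon$, which will be $C\epsilon\log(1/\epsilon)$ for Gaussian features. The other parameters are
$$C_1=4\cdot10^7,\qquad R=9C_1^2\ell^{10},\qquad E=\lceil\log_2(n^2p^3)\rceil,$$
$$h=\lceil C\log(np)\rceil,\qquad \bar\Phi_j=p\,(1+1200\ell/R)^j .$$

Stage $j$ of an epoch inherits a matrix polynomial $P_{j-1}(z)=\sum_mz^mF_{j-1,m}$ from the earlier stages. Coefficients outside $0\le m\le j-1$ are zero. The stage draws a fresh family $V$ of $h$ independent uniform sign vectors in $\mathbb R^p$, called probes. It gives sample $i$ at time $t$ the score
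$$s_{it}=\frac1h\sum_{v\in V}|v^TQ_{it}v|,\qquad Q_{it}=\sum_mF_{j-1,m}^T\,T_t(x_i)\,F_{j-1,m-1}. \tag{2}$$

**Algorithm 1: OPF**

1. Clip all feature entries to $[-np,np]$ and set $w\equiv1$.
2. For $e=E,E-1,\dots,2$, perform Lines 3–7.
3. Set $\theta=2^e\gamma$, $\eta=\ell/(\theta R)$ and $P_0=I$.
4. For $j=1,\dots,R$, perform Lines 5–6.
5. Compute the scores (2). Set $w^j_{it}=w_{it}$ if $s_{iu}\le(\theta/\epsilon)\bar\Phi_{j-1}$ for all $u\le t$, and $w^j_{it}=0$ otherwise.
6. Set $K_j=K(w^j)$ and $P_j(z)=(I-z\eta K_j)P_{j-1}(z)$.
7. Replace $w$ by $\frac1R\sum_jw^j$.
8. With the final $w$, output
$$\hat\beta_t=\hat\rho\sqrt{\pi/2}\cdot\frac1n\sum_i w_{it}x_{it}\operatorname{sign}(y_i),$$
where $\hat\rho$ is the median of the $|y_i|$ divided by the median of $|\mathcal N(0,1)|$.

From now on $x_i$ denotes the clipped sample. The stages are listed in sequence, but they all run during the same pass, and no $p\times p$ matrix is formed. To see this, suppose that vectors $a$ and $b$ are revealed one coordinate at a time, and put $r_{it}=\sum_{s<t}x_{is}b_s+x_{it}b_t/2$. Then
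$$(K(w)b)_t=\frac1n\sum_iw_{it}x_{it}r_{it}-\frac{b_t}2,\qquad a^TT_t(x_i)b=a^TT_{t-1}(x_i)b+a_tx_{it}r_{it}. \tag{3}$$
Each formula needs only $O(n)$ running sums.

At time $t$ we visit the stages in order. Stage $j$ draws coordinate $t$ of each of its probes $v$. It computes coordinate $t$ of $F_{j',m}v$, for all $m\le j'<j$, from (3) and the recursion
$$F_{j',m}=F_{j'-1,m}-\eta K_{j'}F_{j'-1,m-1}. \tag{4}$$
This uses only the time-$t$ weights of earlier stages, which are already known. The stage then updates its scores and fixes its own time-$t$ weights. Hence the number of stored values and the number of operations per feature are both $O(nER^3h)=n\operatorname{polylog}(np)$, and $\hat\beta_t$ is available at time $t$.

## V. Theoretical Analysis

The analysis rests on one deterministic property of the clean features. Let
$$N(x;a,b)=\max_{0\le t\le p}|a^TT_t(x)b| .$$

**Definition 2 (Prefix Stability).** The clean features are $(\epsilon,\gamma)$-prefix stable if their entries lie in $[-np,np]$ and the following hold:

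- (P1) $\big\|\frac1n\sum_iT_p(x_i^\circ)-\frac12I\big\|\le\gamma$.
- (P2) $\frac1n\sum_iu_iN(x_i^\circ;a,b)\le\gamma\|a\|\|b\|$ for all $a,b\in\mathbb R^p$ and all $u\in[0,1]^n$ with $\sum_iu_i\le2\epsilon n$.

The standard concentration and hypercontractive inequalities used below can be found in [16], [17].

**Lemma 1.** *If $n\ge Cp/\epsilon^2$, standard Gaussian features are $(\epsilon,\gamma)$-prefix stable with $\gamma=C\epsilon\log(1/\epsilon)$, with probability at least $0.999$.*

*Proof.* Fix unit vectors $a,b$ and let $x\sim\mathcal N(0,I_p)$. The process
$$Z_t=a^TT_t(x)b-\tfrac12\sum_{s\le t}a_sb_s$$
is a martingale, and $\mathbb EZ_p^2=\sum_{s<u}a_u^2b_s^2+\frac12\sum_sa_s^2b_s^2\le1$. Since $Z_p$ has degree two, hypercontractivity gives $\|Z_p\|_{L^m}\le m-1$ for $m\ge2$. Doob's inequality then gives $\|N(x;a,b)\|_{L^m}\le m+1/2$. Hence $\mathbb Ee^{cN(x;a,b)}\le2$.

For a fixed set $U$ of $\lceil2\epsilon n\rceil$ samples, it follows that
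$$\Pr\Big(\sum_{i\in U}N(x_i^\circ;a,b)>\gamma n/2\Big)\le2^{|U|}e^{-c\gamma n/2}.$$
Take a union bound over the $e^{O(\epsilon n\log(1/\epsilon))}$ sets $U$ and over $a,b$ in a $1/4$-net of the sphere of size at most $9^p$. The sum is a seminorm in each of $a$ and $b$, so its supremum is at most twice its maximum on the net. Since $N\ge0$, fractional weights $u$ give no more than the best set $U$. This proves (P2).

Bernstein's inequality shows that the sample mean of $Z_p$ exceeds $\epsilon/2$ in absolute value with probability at most $2e^{-c\epsilon^2n}$. The same net gives (P1). The bound on the entries follows from the Gaussian tail. ∎

Call a schedule *safe* if $\sum_{i\notin B}(1-w_{ip})\le\epsilon n$. The contribution of the corrupted samples is described by
$$K_B(w)=\frac1n\sum_{i\in B}\mathbb E_\tau T_{\tau_i}(x_i),\qquad G(w)=K_B(w)+K_B(w)^T=\frac1n\sum_{i\in B}\mathbb E_\tau\, x_{i,\le\tau_i}x_{i,\le\tau_i}^T\succeq0 .$$

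**Lemma 2.** *Assume prefix stability and let $w$ be safe. Then $\|K(w)-K_B(w)\|\le3\gamma$. Moreover, the weighted features $\tilde x_{it}=w_{it}x_{it}$ satisfy, for every unit vector $a$,*
$$\frac1n\sum_i|\langle\tilde x_i-x_i^\circ,a\rangle|\le\sqrt{\epsilon\|G(w)\|}+4\sqrt{\epsilon\gamma}. \tag{5}$$

*Proof.* Put $u_i=1$ for $i\in B$ and $u_i=1-w_{ip}=\Pr(\tau_i<p)$ otherwise. Then $\sum_iu_i\le2\epsilon n$. The difference $K(w)-K_B(w)$ equals the matrix in (P1) minus
$$\frac1n\sum_{i\in B}T_p(x_i^\circ)+\frac1n\sum_{i\notin B}\mathbb E_\tau\big[T_p(x_i^\circ)-T_{\tau_i}(x_i^\circ)\big].$$
On unit vectors $a,b$, this last matrix has bilinear form at most $\frac2n\sum_iu_iN(x_i^\circ;a,b)\le2\gamma$. This proves the first claim.

Since $\tilde x_i=\mathbb E_\tau x_{i,\le\tau_i}$, the left side of (5) is at most
$$\frac1n\sum_{i\in B}\mathbb E_\tau|\langle x_{i,\le\tau_i},a\rangle|+\frac2n\sum_iu_i\max_t|\langle x^\circ_{i,\le t},a\rangle| .$$
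Apply Cauchy–Schwarz to each sum. For the second, use (P2) and the identity $\max_t\langle x_{\le t},a\rangle^2=2N(x;a,a)$. ∎

It therefore suffices to make $\|G(w)\|$ small. Stopping samples early can increase this norm, but only by logarithmic factors. This is the classical dyadic bound for triangular truncation [18].

**Lemma 3.** *If $w'$ is obtained from a schedule $w$ by setting a suffix of each row to zero, then $\|K_B(w')\|\le\ell^3\|G(w)\|$.*

*Proof.* Let $Y$ be any matrix with $p$ columns, and let $Y'$ keep only a prefix of each row. By binary expansion, each prefix is a disjoint union of dyadic intervals of distinct lengths. For a fixed length, the entries so selected form a direct sum of submatrices of $Y$, up to a permutation of the rows. There are at most $\ell$ lengths, so $\|Y'\|\le\ell\|Y\|$.

Now let $Y$ have the rows $\sqrt{\Pr(\tau_i=t)/n}\;x_{i,\le t}^T$ for $i\in B$ and $0\le t\le p$. Then $G(w)=Y^TY$ and $G(w')=Y'^TY'$ for a truncation $Y'$ as above. Thus $\|G(w')\|\le\ell^2\|G(w)\|$. Finally, $K_B(w')$ is the average of the lower and strictly lower triangular parts of $G(w')$, which costs one more factor $\ell$. ∎

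The next lemma replaces the power method. Small powers of a triangular matrix do not by themselves imply a small norm. We show that they do control the symmetric part when that part is almost positive semidefinite, even if the factors of the product are different.

**Lemma 4.** *Let $A_1,\dots,A_R$ be real square matrices with $\|A_j\|^2\le1/R$ and $A_j+A_j^T\succeq-(2\ell/R)I$. Write*
$$P(z)=(I-zA_R)\cdots(I-zA_1)=\sum_mz^mF_m .$$
*If $\sum_m\|F_m\|_F^2\le e^{1201\ell}$, then $\sum_ja^TA_ja\le24(900\ell)^2$ for every unit vector $a$.*

*Proof.* Put $f(z)=e^{-\ell z}a^TP(z)a$ and $D=900\ell$. For real $z\in[0,1]$ we have $\|I-zA_j\|^2\le1+(2\ell z+1)/R$. Hence $|f|\le e^{1/2}<2$ on this interval. For complex $|z|\le1/2$, Cauchy–Schwarz gives $|f(z)|\le2e^{601\ell}\le2^D$.

By Cauchy's estimate, the $m$th Taylor coefficient of $f$ has absolute value at most $2^{D+m}$. On $[0,1/4]$, the terms of degree greater than $D$ therefore sum to at most $1$ in absolute value. So the Taylor polynomial of degree $D$ is bounded by $3$ there.

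Markov's polynomial inequality states that a polynomial of degree $D$ bounded by $H$ on an interval of length $L$ has derivative at most $2D^2H/L$ in absolute value on it. Thus $|f'(0)|\le24D^2$. Since $f'(0)=-\ell-\sum_ja^TA_ja$, the claim follows. ∎

Within an epoch, define the potential $\Phi_j=\sum_m\|F_{j,m}\|_F^2$.

**Lemma 5.** *For any fixed data, with probability at least $0.999$, every stage $j$ of every epoch satisfies*
$$\frac1h\sum_{v\in V}\sum_m\|F_{j-1,m}v\|^2\le2\Phi_{j-1},\qquad|\operatorname{tr}Q_{it}|\le576\,s_{it}\quad\text{for all }i,t. \tag{6}$$

*Proof.* Condition on the probes of all earlier stages and epochs. This fixes the matrices $F_{j-1,m}$ and $Q_{it}$ and leaves $V$ uniform. By the Hanson–Wright inequality, the first bound fails with probability at most $2e^{-ch}$.

For the second, let $Z=v^TQ_{it}v$. Then $\mathbb EZ=\operatorname{tr}Q_{it}$, and Bonami's inequality gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$. The Paley–Zygmund inequality applied to $Z^2$ gives
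$$\Pr\big(|Z|\ge|\operatorname{tr}Q_{it}|/2\big)\ge1/144 .$$
Except with probability $e^{-ch}$, at least $h/288$ probes have this property, and the second bound follows. A union bound over $i$, $t$ and the at most $ER$ stages completes the proof. ∎

**Lemma 6.** *Assume prefix stability and (6). Suppose that epoch $e$ starts from a schedule $w$ with*
$$\sum_{i\notin B}(1-w_{ip})\le2^{1-e}\epsilon n,\qquad\|G(w)\|\le2C_1\theta\ell .$$
*Then its output $\bar w=\frac1R\sum_jw^j$ satisfies*
$$\sum_{i\notin B}(1-\bar w_{ip})\le2^{2-e}\epsilon n,\qquad\|G(\bar w)\|\le C_1\theta\ell .$$

*Proof.* Recall that $\theta=2^e\gamma\ge4\gamma$. We prove $\Phi_j\le\bar\Phi_j$ by induction, starting from $\Phi_0=p$. Assume it for $j-1$, and abbreviate $F_m=F_{j-1,m}$.

*Few clean samples are stopped.* For $i\notin B$,
$$\max_ts_{it}\le\frac1h\sum_{v\in V}\sum_mN(x_i^\circ;F_mv,F_{m-1}v).$$
Let $U$ be the set of clean samples whose score ever exceeds the threshold. Choose $u$ supported on $U$ with total mass $\min\{|U|,2\epsilon n\}$. By (P2), Cauchy–Schwarz and (6),
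$$\frac{\min\{|U|,2\epsilon n\}}n\cdot\frac\theta\epsilon\,\bar\Phi_{j-1}\le\frac\gamma h\sum_{v\in V}\sum_m\|F_mv\|\|F_{m-1}v\|\le2\gamma\bar\Phi_{j-1}.$$
Hence $|U|\le2^{1-e}\epsilon n$, and so
$$\sum_{i\notin B}(1-w^j_{ip})\le2^{2-e}\epsilon n. \tag{7}$$
In particular $w^j$ is safe. Lemmas 2 and 3 give $\|K_j\|\le2C_1\theta\ell^4+3\gamma\le3C_1\theta\ell^4$ and $K_j+K_j^T\succeq-6\gamma I$. By the choice of $\eta$ and $R$,
$$\|\eta K_j\|^2\le1/R,\qquad\eta(K_j+K_j^T)\succeq-(2\ell/R)I. \tag{8}$$

*The potential grows slowly.* Under $w^j$, every lifetime ends strictly before the score first exceeds the threshold. Therefore (6) gives
$$\Big|\sum_m\operatorname{tr}\big(F_m^TK_B(w^j)F_{m-1}\big)\Big|=\Big|\frac1n\sum_{i\in B}\mathbb E_\tau\operatorname{tr}Q_{i\tau_i}\Big|\le576\,\theta\,\bar\Phi_{j-1}.$$
By Lemma 2, replacing $K_B(w^j)$ by $K_j$ changes the sum by at most $3\gamma\Phi_{j-1}\le\theta\bar\Phi_{j-1}$. Expanding the square in (4) and using (8), we obtain
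$$\Phi_j\le\bar\Phi_{j-1}\big(1+2\cdot577\,\eta\theta+1/R\big)\le\bar\Phi_j .$$
This completes the induction.

*The average schedule has small norm.* We have $\Phi_R\le pe^{1200\ell}\le e^{1201\ell}$. By (8), Lemma 4 applies to $A_j=\eta K_j$. These matrices sum to $(\ell/\theta)K(\bar w)$, so $a^TK(\bar w)a\le24\cdot900^2\,\theta\ell$ for every unit vector $a$.

Averaging (7) over $j$ proves the first conclusion, so $\bar w$ is safe. Lemma 2 then gives
$$a^TG(\bar w)a\le48\cdot900^2\,\theta\ell+6\gamma\le C_1\theta\ell .$$
Since $G(\bar w)\succeq0$, this is the second conclusion. ∎

**Theorem 7.** *Let the clean features be $(\epsilon,\gamma)$-prefix stable with $\gamma\ge\epsilon$. Fix any corruption of at most $\epsilon n$ samples. With probability at least $0.999$ over the probes, the final schedule of OPF is safe and*
$$\frac1n\sum_{i=1}^n|\langle\tilde x_i-x_i^\circ,a\rangle|\le C\sqrt{\epsilon\gamma\log p}\;\|a\|\qquad\text{for all }a\in\mathbb R^p .$$

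*Proof.* The initial schedule removes no weight. Because of clipping, it has $\|G(w)\|\le\epsilon n^2p^3\le2^E\gamma$. Thus it meets the hypothesis of Lemma 6 for $e=E$. The conclusion for epoch $e$ is the hypothesis for epoch $e-1$. After epoch $2$, the schedule is safe and $\|G(w)\|\le4C_1\gamma\ell$. Now apply (5). ∎

The filter never uses the responses. It repairs the predictions of all linear models at once, so the same pass can serve many regression tasks.

**Theorem 8.** *In the model of Section III, let $\epsilon\le1/10$ and $n\ge Cp/\epsilon^2$. Then OPF with $\gamma=C\epsilon\log(1/\epsilon)$ satisfies*
$$\|\hat\beta-\beta^*\|\le C\rho\,\epsilon\sqrt{\log(1/\epsilon)\log p}$$
*with probability at least $0.99$. It writes $\hat\beta_t$ at time $t$. It can be implemented with $n\operatorname{polylog}(np)$ bits and $n\operatorname{polylog}(np)$ operations per feature.*

*Proof.* Assume the conclusions of Lemma 1 and Theorem 7. Put
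$$\hat\mu=\frac1n\sum_i\operatorname{sign}(y_i)\tilde x_i,\qquad\mu^\circ=\frac1n\sum_i\operatorname{sign}(y_i^\circ)x_i^\circ .$$
For a unit vector $a$,
$$|\langle\hat\mu-\mu^\circ,a\rangle|\le\frac1n\sum_i|\langle\tilde x_i-x_i^\circ,a\rangle|+\frac2n\sum_{i\in B}|\langle x_i^\circ,a\rangle|\le C\sqrt{\epsilon\gamma\log p}.$$
The last sum was bounded by Cauchy–Schwarz and (P2).

Gaussian conditioning gives $\mathbb E\mu^\circ=\sqrt{2/\pi}\,\beta^*/\rho$. Also $\mathbb E\|\mu^\circ-\mathbb E\mu^\circ\|^2\le p/n$, so $\|\mu^\circ-\mathbb E\mu^\circ\|\le\epsilon$ with probability at least $0.999$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.999$ the empirical distribution function of the observed $|y_i|$ is within $2\epsilon$ of that of $|\mathcal N(0,\rho^2)|$. Then $|\hat\rho/\rho-1|\le C\epsilon$. Since $\hat\beta=\hat\rho\sqrt{\pi/2}\,\hat\mu$, the error bound follows.

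Section IV counted stored values and operations, so it remains to bound the precision. Round the clipped entries to multiples of $(np)^{-3}$. This changes each $x_i$ and each $T_t(x_i)$ by at most $1/n\le\epsilon$ in norm, which affects only constants. Likewise, round $\epsilon$ down and $\gamma$ up to multiples of $1/n$. The weights are multiples of $R^{-E}$.

By (3) and (4), each running sum is a sum of at most $2^{\operatorname{polylog}(np)}$ products of $\operatorname{polylog}(np)$ inputs, weights and parameters. These products have a common denominator of $\operatorname{polylog}(np)$ bits. The filter can therefore be run exactly with that many bits per value. ∎

If $\beta^*$ is $k$-sparse, one can select features by substitution as in [1], [12], keeping the $k$ largest values $|\hat\beta_t|$ seen so far. The result is a nearest $k$-sparse vector to $\hat\beta$, so its error is at most twice the bound in Theorem 8.

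## VI. Lower Bounds

We first show that few corruptions suffice to make each relevant direction, taken alone, exactly independent of the response.

**Lemma 9.** *Let $q\ge1$ and $\alpha=\min\{q^{-1/2},\,c\epsilon/\sqrt{\log(2q)}\}$. Let $g_1^\circ,\dots,g_q^\circ,\xi$ be independent standard normals, and put $y=\alpha\sum_jg_j^\circ+\sqrt{1-q\alpha^2}\,\xi$. There is a randomized modification $g$ of $g^\circ$ such that $\Pr(g\ne g^\circ)\le\epsilon/100$ and each single $g_j$ is standard normal and independent of $y$.*

*Proof.* Let $\varphi$ be the standard normal density. Given $y$, the variable $g_j^\circ$ has the density $f_y$ of $\mathcal N(\alpha y,1-\alpha^2)$.

Draw one uniform $U\in[0,1]$, shared by all $j$. Keep $g_j^\circ$ if $U\le\varphi(g_j^\circ)/f_y(g_j^\circ)$. Otherwise redraw it from the density proportional to $(\varphi-f_y)_+$. Given $y$, the result has density $\min\{\varphi,f_y\}+(\varphi-f_y)_+=\varphi$.

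Since $\alpha^2\le1/2$, we have $\log(f_y(x)/\varphi(x))\le\alpha^2+\alpha xy$. Using $1-1/r\le\log r$, the probability of any change is at most
$$\alpha^2+\alpha\,\mathbb E\big[|y|\max_j|g_j^\circ|\big]\le C\alpha\sqrt{\log(2q)}\le\epsilon/100 .\qquad∎$$

We apply this modification independently to the $n$ samples. By Markov's inequality, more than $\epsilon n$ samples change with probability at most $0.01$, and in that case the adversary does nothing. We may therefore analyze the unrestricted modification at a cost of $0.01$ in probability.

The next lemma shows that a summary of a Gaussian matrix rarely says much about a random combination of its columns. We use two published inequalities.

- *Gaussian Hölder inequality* [19]. Let $Z_1,\dots,Z_r$ be jointly Gaussian vectors, each standard, with joint covariance at most $\Lambda I$. Then $\Pr(Z_1,\dots,Z_r\in\mathcal E)\le\Pr(Z_1\in\mathcal E)^{r/\Lambda}$ for every measurable set $\mathcal E$.
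- *Matrix Chernoff inequality* [20]. Let $W$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, with $\|\mathbb EW\|\le\mu$. Then $\Pr(\|W\|\ge\Lambda)\le d(e\mu/\Lambda)^\Lambda$ for $\Lambda\ge e\mu$.

**Lemma 10.** *Let $X$ be a standard Gaussian $n\times d$ matrix, and let $a$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $f(X)$ take at most $2^M$ values. For each value $s$ of positive probability, put*
$$\lambda_s(g)=\frac{\Pr(f(X)=s\mid Xa=g)}{\Pr(f(X)=s)} .$$
*Set $\Lambda=66+\log_2d$ and $\kappa=\Lambda(3+M/d)$. Then for $1\le J\le d$,*
$$\Pr\big(\lambda_{f(X)}(Xa)>e^{\kappa J}\big)\le2e^{-J}.$$

*Proof.* Fix $s$. The function $\lambda_s$ has mean one under the standard Gaussian measure, so $\mathcal E_s=\{\lambda_s>e^{\kappa J}\}$ has measure at most $e^{-\kappa J}$. Call $X$ *heavy for $s$* if the set $\mathcal A=\{a:Xa\in\mathcal E_s\}$ has probability at least $e^{-J}$.

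Let $r=\lceil d/J\rceil\le2d/J$, and draw independent copies $a_1,\dots,a_r$ of $a$. Consider the event
$$\mathcal F=\Big\{Xa_l\in\mathcal E_s\text{ for all }l,\ \text{ and }\ \Big\|\sum_la_la_l^T\Big\|\le\Lambda\Big\}.$$
Conditioning on the $a_l$ and applying the Gaussian Hölder inequality gives $\Pr(\mathcal F)\le e^{-\kappa Jr/\Lambda}$.

Now condition on a heavy $X$ instead. All the $a_l$ lie in $\mathcal A$ with probability at least $e^{-Jr}$. Given this, they are independent and uniform on $\mathcal A$. For a unit vector $v$ we have $\mathbb Ee^{d\langle a,v\rangle^2/4}\le\sqrt2$, so Jensen's inequality gives
$$\mathbb E\big[\langle a,v\rangle^2\mid a\in\mathcal A\big]\le\frac{4(J+\log\sqrt2)}d\le\frac{6J}d .$$
The matrix Chernoff inequality with $\mu=12$ shows that the norm condition then holds with probability at least $1/2$. Thus $\Pr(\mathcal F\mid X)\ge e^{-Jr}/2$ for heavy $X$.

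Comparing the two bounds and using $Jr\ge d$,
$$\Pr(X\text{ is heavy for }s)\le2e^{-Jr(2+M/d)}\le2e^{-2d-M}\le2^{-M}e^{-J}.$$
So, except with probability $e^{-J}$, the matrix $X$ is heavy for no $s$. For such an $X$, the event $Xa\in\mathcal E_{f(X)}$ has conditional probability less than $e^{-J}$. ∎

**Theorem 11.** *Let $p$ be sufficiently large, let $L\ge1$, and suppose that*
$$q=\Big\lfloor\frac{\log p}{6\log(L\log p)}\Big\rfloor\ge1 .$$
*For every $n$, every $\epsilon\le1/10$ and every one-pass algorithm with $M\le Lp$ bits, there are parameters $\beta^*,\sigma$ with $\rho=1$ and an adversary such that, with probability at least $0.9$,*
$$\|\hat\beta-\beta^*\|\ge\frac{\sqrt3}2\min\Big\{1,\ c\epsilon\sqrt{q/\log(2q)}\Big\}.$$

*Proof.* *The instance.* Let $d=\lfloor p/q\rfloor$ and divide the last $qd$ features into $q$ consecutive blocks. Draw $a_1,\dots,a_q$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. With $\alpha$ from Lemma 9, let $\beta^*$ equal $\alpha a_j$ on block $j$ and zero outside the blocks. Let $\sigma^2=1-q\alpha^2$.

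In each sample, the adversary applies Lemma 9 to the $q$ components along $a_1,\dots,a_q$ and leaves the orthogonal components unchanged. Let $X_j$ be the observed $n\times d$ block, and put $g_j=X_ja_j\in\mathbb R^n$.

Condition on the responses, the algorithm's random bits and the features outside the blocks. Call the resulting law $\mathbb P$. It has two properties.

- Each $g_j$ is standard Gaussian and independent of $a_j$. Hence each pair $(X_j,a_j)$ has the law of $(X,a)$ in Lemma 10.
- Given $g=(g_1,\dots,g_q)$, the pairs are independent, and the $j$th has the law of $(X,a)$ conditioned on $Xa=g_j$.

The state after block $j$ is a function $S_j=f_j(S_{j-1},X_j)$, with $S_0$ fixed. The estimate $\hat\beta^{(j)}$ on block $j$ is a function of $X_j$ and $S_1,\dots,S_q$.

*A change of measure.* Let $H_j=\lambda_{S_j}(g_j)$, where $\lambda$ is the ratio in Lemma 10 for the map $f_j(S_{j-1},\cdot)$. Let $\mathbb P_j$ be the law in which $(g,X_j,a_j)$ is unchanged, but the algorithm receives independent standard Gaussian matrices in place of all other blocks.

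For $l\ne j$, the ratio of the probabilities of the transition from $S_{l-1}$ to $S_l$ under the two laws, given $g$, is $H_l$. Consequently, the $\mathbb P$-law of $(g,X_j,a_j,S_1,\dots,S_q)$ has density $\prod_{l\ne j}H_l$ with respect to its $\mathbb P_j$-law. If the states after $S_j$ are omitted, the density is $\prod_{l<j}H_l$.

Under $\mathbb P_j$, the state $S_{j-1}$ is independent of $(X_j,a_j)$. Also, $a_j$ is independent of $(X_j,S_1,\dots,S_q)$.

*The likelihood ratios stay small.* Set $J_j=(1+\kappa)^{j-1}\log(100q)$, so that $\sum_{l<j}\kappa J_l=J_j-J_1$. For large $p$ we have $M/d\le2L\log p$ and $1+\kappa\le(L\log p)^3$. Therefore
$$J_{q+1}\le\sqrt p\,\log(100q)\le d/16 .$$
Changing measure to $\mathbb P_j$ and applying Lemma 10 given $S_{j-1}$, we obtain
$$\mathbb P\big(H_l\le e^{\kappa J_l}\text{ for all }l<j,\ \ H_j>e^{\kappa J_j}\big)\le e^{J_j-J_1}\cdot2e^{-J_j}=\frac1{50q}.$$
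Hence the event $\mathcal G$ that $H_l\le e^{\kappa J_l}$ for all $l$ has probability at least $0.98$. On $\mathcal G$, every product $\prod_{l\ne j}H_l$ is at most $e^{d/16}$.

*No direction is learned.* Let $\mathcal D_j$ be the event $\langle\hat\beta^{(j)},a_j\rangle>\|\hat\beta^{(j)}\|/2$. Under $\mathbb P_j$ the two vectors are independent, so Hoeffding's inequality gives $\mathbb P_j(\mathcal D_j)\le e^{-d/8}$. Thus $\mathbb P(\mathcal G\cap\mathcal D_j)\le e^{-d/16}$. Outside $\mathcal D_j$,
$$\|\hat\beta^{(j)}-\alpha a_j\|^2\ge\|\hat\beta^{(j)}\|^2-\alpha\|\hat\beta^{(j)}\|+\alpha^2\ge\tfrac34\alpha^2 .$$
Summing over the blocks gives $\|\hat\beta-\beta^*\|^2\ge\frac34q\alpha^2$ with probability at least $0.98-qe^{-d/16}$.

Remove the conditioning and subtract $0.01$ for the corruption budget. The probability is still at least $0.9$. By averaging, this holds for some fixed $a_1,\dots,a_q$. ∎

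Let $\Delta^*(\epsilon,M)$ be the infimum of the numbers $\Delta$ with the following property. For some sample size, some one-pass algorithm with $M$ bits has error at most $\rho\Delta$ with probability at least $0.9$, for all $\beta^*$, $\sigma$ and adversaries in the model of Section III.

**Corollary 12.** *Fix $A\ge1$ and a constant $A'$ that is sufficiently large in terms of $A$. Let $M=p(\log p)^{A'}$ and $(\log p)^{-A}\le\epsilon\le1/10$. For large $p$, with constants depending on $A$ and $A'$,*
$$c\min\Big\{1,\frac{\epsilon\sqrt{\log p}}{\log\log p}\Big\}\le\Delta^*(\epsilon,M)\le C\epsilon\sqrt{\log p\,\log\log p}.$$
*Moreover, $\sup\{\epsilon\le1/10:\Delta^*(\epsilon,M)\le1/2\}=(\log p)^{-1/2+o(1)}$.*

*Proof.* For the upper bound, apply Theorem 8 with $n=\lceil Cp/\epsilon^2\rceil$. For the lower bound, apply Theorem 11 with $L=(\log p)^{A'}$, so that $q=\Theta(\log p/\log\log p)$.

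The upper bound is below $1/2$ at $\epsilon=c/\sqrt{\log p\log\log p}$. The bound of Theorem 11 equals $\sqrt3/2$ once $\epsilon\ge C\log\log p/\sqrt{\log p}$. This gives the last claim. ∎

Theorem 11 also shows that no fixed $\epsilon>0$ can be tolerated in one pass with $p^{1+o(1)}$ bits. In that case $q\to\infty$, and the hard instance is eventually noiseless.

The last result shows that nearly linear memory is needed even when few features are relevant.

**Theorem 13.** *Let $k\ge2$, $\epsilon\le1/10$ and $\Delta=\min\{1,c\epsilon\sqrt{k/\log(2k)}\}$. Suppose that, for some $n$, a one-pass algorithm with $M$ bits has error at most $\Delta/3$ with probability at least $0.9$ on all $k$-sparse instances with $\rho=1$. Then $M+1\ge cp/k^3$.*

*Proof.* Let $d=\lfloor p/k\rfloor$. In unique set disjointness, $k$ players hold subsets of $[d]$. The sets are either pairwise disjoint, or they share one element and are otherwise disjoint. Distinguishing the two cases with error at most $1/3$ requires $\Omega(d/k)$ bits on a common blackboard, even with public randomness [21], [22].

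The players publicly draw $y\sim\mathcal N(0,I_n)$. For each $s\in[d]$, they also publicly draw $k$ features whose rows follow the law of Lemma 9, with $q=k$, conditioned on the responses $y$. These draws are independent over $s$ given $y$.

Player $j$ builds a block of $d$ features. At position $s$ it uses the $j$th public feature for $s$ if $s$ is in its set, and a fresh Gaussian feature otherwise. The remaining $p-kd$ features are public Gaussians placed first in the stream.

If the sets are disjoint, at most one member of each public tuple is used. The data then follow (1) with $\beta^*=0$ and $\sigma=1$. Otherwise they are a modified instance with one coefficient $\alpha=\Delta/\sqrt k$ in each block.

The players run the algorithm and write its state after each block. Each then announces whether its block of $\hat\beta$ has norm at least $\alpha/2$. If the error is at most $\Delta/3$, then at most $4k/9$ announcements point to the wrong case, so the majority is correct. The protocol errs with probability at most $0.11$ and uses $k(M+1)$ bits. Hence $k(M+1)=\Omega(d/k)$. ∎

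## VII. Conclusion

Corrupted samples can be filtered from a stream of independent Gaussian features in one pass, with polylogarithmically many bits per sample. With $p\operatorname{polylog}p$ bits, the tolerable corruption ratio is $(\log p)^{-1/2+o(1)}$. The upper bound follows from an inequality for ordered matrix products. The lower bound follows from a limit on how quickly a short state can accumulate information about hidden directions.

The results have several limits. The algorithm needs $n=\Omega(p/\epsilon^2)$ samples and private randomness, and its constants and logarithmic factors are too large for practical use. The lower bounds corrupt features, so they do not cover corruption of responses alone. Theorem 11 leaves room for a constant corruption ratio with $p^{1+\delta}$ bits for fixed $\delta>0$. We have not proved a matching upper bound in that range.

## References

[1] X. Zhang, S. Lei, L. Zhao, A. P. Boedihardjo, and C.-T. Lu, "Robust regression via online feature selection under adversarial data corruption," arXiv:1902.01729.

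[2] Y. Chen, C. Caramanis, and S. Mannor, "Robust sparse regression under adversarial corruption," ICML, 2013.

[3] I. Diakonikolas, W. Kong, and A. Stewart, "Efficient algorithms and lower bounds for robust linear regression," SODA, 2019.

[4] D. M. Kane, I. Diakonikolas, H. Xiao, and S. Liu, "Online robust mean estimation," arXiv:2310.15932.

[5] K. Bhatia, P. Jain, and P. Kar, "Robust regression via hard thresholding," NIPS, 2015.

[6] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[7] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228.

[8] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," FOCS, 2016.

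[9] Y. Dong, S. B. Hopkins, and J. Li, "Quantum entropy scoring for fast robust mean estimation and improved outlier detection," NeurIPS, 2019.

[10] I. Diakonikolas, D. M. Kane, A. Pensia, and T. Pittas, "Streaming algorithms for high-dimensional robust statistics," arXiv:2204.12399.

[11] S. Perkins and J. Theiler, "Online feature selection using grafting," ICML, 2003.

[12] H. Yang, R. Fujimaki, Y. Kusumura, and J. Liu, "Online feature selection: A limited-memory substitution algorithm and its asynchronous parallel variation," KDD, 2016.

[13] W. Kong and G. Valiant, "Spectrum estimation from samples," Annals of Statistics, 2017.

[14] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332.

[15] "Nearly optimal online PCA with linear memory," arXiv:2612.21107.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

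[18] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," Studia Mathematica, 1970.

[19] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," Advances in Mathematics, 2015.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Foundations of Computational Mathematics, 2012.

[21] A. Gronemeier, "Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness," STACS, 2009.

[22] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," APPROX-RANDOM, 2009.
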